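# THE WINNER'S CURSE IN REACHABLE ADAPTATION: EXACT CANCELLATION AND ITS RETURN UNDER SLOW DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A budgeted update often chooses its blocks and fits them on the same labels. The resulting selection bias stays in the deployed model, which anchors the next update. We ask how much of this bias accumulates. For grouped least squares on independent windows, we characterize the gradient routers under which it cancels exactly, so that the deployed model has the sampling law of a full refit. Gradient-magnitude routing has this property on block-orthogonal designs, and a reflection test confers it on every design. Drift-Decomposed Adaptation behaves differently: when it updates a small fraction $p$ of orthonormal coordinates, its excess risk is asymptotically $\log(1/p)$ times that of a full refit. Our main result locates the drift at which cancellation fails. For thresholded magnitude routing with per-round drift variance $p^\beta$ relative to the estimation variance, the risk ratio tends to one if $\beta>2$. If $1<\beta<2$, coefficient errors become uniformly distributed and the ratio is asymptotic to $\frac23(\sqrt\beta-\sqrt{2\beta-2})^2\log(1/p)$. Random routing has limiting ratio one in both regimes.

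## 1 INTRODUCTION

Anonymous (2027) studies a predictor that may refit only $K$ of its $M$ blocks per round. Given the deployed anchor, that paper's risk bound charges a term of order $K\log(eM/K)/n$ for routing and fitting on the same $n$ labels. Error already in the anchor enters separately, as localization bias.

Over many rounds, the two terms are linked. Each deployed coefficient was written because its block won an earlier competition, so it may carry a winner's curse. *Does the deployed model eventually pay the selection penalty on all $M$ blocks?*

One update does not settle the question. On a stationary orthonormal stream, that paper's Drift-Decomposed Adaptation (DDA) and its gradient-magnitude comparator (GradMag) write identically distributed values in steady state. Yet their risks differ by an unbounded factor, because they keep those values for different lengths of time.

We obtain three results. **(i)** A reflection symmetry characterizes exact cancellation of selection bias and can be enforced on any design. **(ii)** DDA retains the logarithmic penalty on every coordinate. **(iii)** For thresholded magnitude routing at update rate $p$, the penalty returns at drift variance $p^2$, far below the scale $p$ at which random routing is affected. We determine the limiting error law and its constant, and show that a vanishing share of random rounds removes the penalty.

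## 2 Related Work

**1. Selection bias.** The winner's curse, its cost in degrees of freedom, and corrections for it are well studied for a single selection (Smith & Winkler, 2006; Tibshirani, 2015; Zrnic & Fithian, 2024). Hu & Tang (2026) examine overstated gains in iterative improvement loops. The closest guarantee for our protocol is Theorem 4 of Anonymous (2027), which conditions on the anchor. We determine the law of the anchor itself.

**2. Partial replacement and reversible chains.** On an orthonormal design, GradMag is the Top-$K$ memory recursion of EF21 (Richtárik et al., 2021), whose difficulties with stochastic inputs are studied by Fatkhullin et al. (2023). Noisy Gauss–Seidel with a data-independent order is a Gibbs sampler (Goodman & Sokal, 1989). In our setting the order depends on the noise being written. The symmetry in Theorem 1 is related to the swaps behind knockoffs (Barber & Candès, 2015), and the reflection test is an instance of Metropolis–Hastings with an involution (Tierney, 1998).

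**3. Event-triggered updates.** For exactly observed Brownian motion, threshold sampling has one third of the mean squared error of periodic sampling at the same rate (Åström & Bernhardsson, 2002). Rabi et al. (2012) optimize sampling under perfect measurements. Theorem 3 treats a trigger that fires on the noisy value it then stores, and finds an unbounded disadvantage. Randomized selection has previously been used to stabilize partial-update filters (Godavarti & Hero, 2005).

## 3 LONG-RUN RISK AND THE ANCHOR RECURSION

**Notation.** The $M$ blocks have total dimension $D$. Write $\|v\|_\Sigma^2=v^\top\Sigma v$, and let $\Pi_S$ be the $\Sigma$-orthogonal projection onto vectors supported on the blocks in $S$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The update fraction is $p$, and $L=\log(1/p)$.

### 3.1 Windows, Refits, and Risk

Round $t$ reveals a new window of $n$ labels from a linear model with coefficient $\theta_t$. Windows share the Gram matrix $\Sigma\succ0$ and have independent Gaussian label noise of variance $\sigma^2$. We choose units with $\sigma^2/n=1$. The full least-squares refit, called Full, is
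$$\tilde\theta_t=\theta_t+z_t,\qquad z_t\overset{\rm iid}{\sim}\Gamma:=\mathcal N(0,\Sigma^{-1}).$$
At the anchor $\bar\theta_{t-1}$, the anchored gradient is $\Sigma r_t$, where $r_t=\tilde\theta_t-\bar\theta_{t-1}$. Refitting $S_t$ while freezing the other blocks gives
$$\bar\theta_t=\bar\theta_{t-1}+\Pi_{S_t}r_t.\tag{1}$$

**Definition 1 (Risk ratio).** *With $e_t=\bar\theta_t-\theta_t$, let $\mathcal R_t=\mathbb E\|e_t\|_\Sigma^2/D$. Its stationary value is $\mathcal R$. Full has $\mathcal R=1$.*

The target is either fixed or, with $\Sigma=I$, a random walk with independent $\mathcal N(0,\nu I)$ increments. A label delay of $\tau$ rounds makes $\theta_{t+\tau}$ the current target. This adds exactly $\tau\nu$ to every method's normalized risk, so we omit it.

### 3.2 Routers

A *gradient router* draws a feasible set from a kernel $\kappa(S\mid r_t)$. The empty set is feasible. We use three examples:

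- **GradMag** takes the $K$ largest dimension-normalized block norms of $\Sigma r_t$.
- The **joint-gain router** maximizes $\|\Pi_Sr_t\|_\Sigma$ over $|S|=K$.
- **Thresholded GradMag**, for scalar blocks and $\Sigma=I$, refits coordinate $m$ when $|r_{t,m}|>h$.

DDA instead scores the difference of anchored gradients on adjacent windows, which is $\Sigma(\tilde\theta_t-\tilde\theta_{t-1})$. The anchor drops out of this score.

## 4 From Exact Cancellation to a Drift Threshold

### 4.1 Reflection Symmetry and the Stationary Anchor

Let $J_S=I-2\Pi_S$. The vector $J_Sr$ is the residual that would remain after applying the proposed increment twice.

**Algorithm 1: Reflection-tested refit**

1. Compute $r=r_t$ and draw $S\sim\kappa(\cdot\mid r)$.
2. With probability $\min\{1,\kappa(S\mid J_Sr)/\kappa(S\mid r)\}$, commit the refit (1).
3. Otherwise keep the anchor.

For a deterministic router, the test asks whether the same set would be chosen at the reflected residual. It needs no extra labels and no knowledge of $\sigma$.

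**Theorem 1 (Exact cancellation).** *Let the target be fixed.*

*(a) A gradient router leaves the error law $\Gamma$ invariant if and only if $J_Sr$ has the law of $r$, where $r\sim\mathcal N(0,2\Sigma^{-1})$ and $S\sim\kappa(\cdot\mid r)$. The error chain is $\Gamma$-reversible if*
$$\kappa(S\mid J_Sr)=\kappa(S\mid r)\quad\text{for all }S,r.\tag{2}$$

*(b) For block-diagonal $\Sigma$, condition (2) holds for every router that depends only on block gradient norms. For arbitrary $\Sigma$, it holds for every gradient router after the reflection test.*

*(c) Consider GradMag on a block-diagonal design, or the reflection-tested joint-gain router on any design. For every $1\le K\le M$, if $e_0$ has bounded density relative to $\Gamma$, then its law converges to $\Gamma$ in total variation and $\mathcal R_t\to1$.*

A warm-up fit on a longer window satisfies the initial condition. In stationarity, ordinary least-squares confidence sets centered at the deployed model therefore have exact unconditional coverage. Appendix A.1 shows that untested GradMag fails the criterion for two correlated features.

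### 4.2 Accumulated Selection Bias under DDA

Take scalar blocks and $\Sigma=I$. Under stationary GradMag, $(e_{t-1},z_t)$ has the law of $(z_{t-1},z_t)$. Hence GradMag and DDA have the same joint law of selected set and written values. Only GradMag, however, can return to a coordinate because its stored error is large.

**Theorem 2 (DDA retains the penalty).** *Let the target be fixed, the blocks scalar, and $\Sigma=I$. For top-$K$ DDA in stationarity, as $p=K/M\to0$,*
$$e_{t,m}/\sqrt L\ \Rightarrow\ \mathrm{Unif}\{-1,+1\},\qquad \mathcal R=(1+o(1))\log(M/K).$$

In the original units, DDA's excess risk is asymptotic to $\sigma^2M\log(M/K)/n$, while GradMag's is exactly $\sigma^2M/n$.

### 4.3 The Return of the Penalty under Drift

Random routing at rate $p$ leaves a coefficient with mean age $(1-p)/p$. Its ratio is $1+\nu(1-p)/p$, so it is unaffected to first order by drift $\nu\ll p$. Magnitude routing is much more sensitive.

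**Theorem 3 (Drift threshold and limiting law).** *Let the blocks be scalar and $\Sigma=I$. For $h,\nu>0$, thresholded GradMag has a unique stationary error law. Let $p$ be its stationary update rate per coordinate. Consider any sequence $(h,\nu)$ with*
$$p\to0,\qquad \log\nu/\log p\to\beta\in(1,\infty).$$

*(a) If $\beta>2$, then $e_{t,m}\Rightarrow\mathcal N(0,1)$ and $\mathcal R\to1$.*

*(b) If $1<\beta<2$, put $A_\beta=\sqrt{2\beta}-2\sqrt{\beta-1}$. Then*
$$\frac{e_{t,m}}{\sqrt L}\Rightarrow\mathrm{Unif}[-A_\beta,A_\beta],\qquad
\mathcal R=\Big[\tfrac23\big(\sqrt\beta-\sqrt{2\beta-2}\big)^2+o(1)\Big]\log\frac1p.\tag{3}$$

*Every $\beta>1$ occurs along some sequence.*

The proof makes the following picture precise. Put $b=\sqrt{2\log(1/\nu)}$ and $a=(h-b)_+$. A coordinate with error $x$ is refit at a rate of roughly $e^{-(h-|x|)^2/2}$. Inside $[-a,a]$ this rate is below $\nu$, and drift flattens the density. Just outside, reversibility maintains a Gaussian profile raised by the factor $e^{a^2/2}$. Almost all updates go to a few coordinates that alternate between errors near $h/2$ and $-h/2$. Their total rate is roughly $e^{a^2/2-h^2/4}$, and equating it with $p$ gives $A_\beta$.

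The theorem also describes a hard budget when $pM$ is large. The stationary number of threshold crossings is $\mathrm{Binomial}(M,p)$. Started in stationarity, the threshold-then-cap rule with $K=\lceil2pM\rceil$ and a minimum of one update therefore follows the same trajectory for $T$ rounds, except with probability at most $2Te^{-pM/3}$.

A small amount of exploration restores the ratio of Full.

**Corollary 1 (Occasional random rounds).** *Let $\Sigma=I$ and $p=K/M$. Take any gradient router that preserves $\Gamma$ without drift, such as top-$K$ GradMag. Independently in each round, replace it with probability $\alpha>0$ by a uniformly random set of $K$ blocks. If $e_0$ has finite relative entropy with respect to $\Gamma$, then*
$$\limsup_{t\to\infty}\mathcal R_t\le\Big(1+\sqrt{\nu/(\alpha p)}\Big)^2.$$

Whenever $\nu/p\to0$, the choice $\alpha=\sqrt{\nu/p}$ makes this bound tend to one.

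## 5 Regimes and Their Boundaries

Table 1: **Stationary risk relative to Full** for orthonormal scalar blocks as $p\to0$.

| Router | No drift | $\nu=p^\beta,\ \beta>2$ | $\nu=p^\beta,\ 1<\beta<2$ |
|---|---|---|---|
| Random | $1$ | $\to1$ | $\to1$ |
| Thresholded GradMag | $1$ | $\to1$ | $\sim A_\beta^2L/3$ |
| Top-$K$ GradMag with random rounds | $1$ | $\le1+o(1)$ | $\le1+o(1)$ |
| Top-$K$ DDA | $\sim L$ | not analyzed | not analyzed |

The results assume disjoint windows, a common Gram matrix, Gaussian noise, and unpenalized refits. Theorem 3 concerns a fixed threshold; we have not proved it for pure top-$K$ selection, whose cutoff fluctuates. Its asymptotics are logarithmic, and its constant is only about $0.034$ at $\beta=3/2$. It therefore makes no numerical prediction for the four- and six-block experiments of Anonymous (2027), which also use overlapping windows.

## 6 Discussion and Conclusion

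The long-run cost of label reuse depends on how long selected values remain deployed. Reflection symmetry makes those lifetimes offset selection bias exactly. DDA loses the offset because its score ignores the stored error. Thresholded magnitude routing achieves it by leaving accurate coefficients untouched for very long periods, which exposes them to drift at the scale $p^2$. One-step bounds conditional on the anchor do not distinguish these behaviors.

## REFERENCES

Anonymous. Reachable adaptation under delayed feedback: Budgeted partial updates in nonstationary streams. Submitted to *ICLR*, 2027.

K. J. Åström and B. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *IEEE CDC*, 2002.

R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Annals of Statistics*, 2015.

I. Fatkhullin, A. Tyurin, and P. Richtárik. Momentum provably improves error feedback! *NeurIPS*, 2023.

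M. Godavarti and A. O. Hero. Partial update LMS algorithms. *IEEE Transactions on Signal Processing*, 2005.

J. Goodman and A. D. Sokal. Multigrid Monte Carlo method: Conceptual foundations. *Physical Review D*, 1989.

L. Hu and Y. Tang. The winner's curse in LLM self-improvement loops: Selection noise, lock-in, and acceptance rules. arXiv:2610.09239, 2026.

M. Rabi, G. V. Moustakides, and J. S. Baras. Adaptive sampling for linear state estimation. *SIAM Journal on Control and Optimization*, 2012.

P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

G. O. Roberts and J. S. Rosenthal. General state space Markov chains and MCMC algorithms. *Probability Surveys*, 2004.

J. E. Smith and R. L. Winkler. The optimizer's curse. *Management Science*, 2006.

A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.

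R. J. Tibshirani. Degrees of freedom and model search. *Statistica Sinica*, 2015.

L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. *Annals of Applied Probability*, 1998.

T. Zrnic and W. Fithian. A flexible defense against the winner's curse. arXiv:2411.18569, 2024.

## Appendix A: Proof Map and Full Proofs

**Proof map.** Theorems 1 and 2 have direct proofs. For Theorem 3, an entropy balance (Lemma 1) controls the tails (Lemma 2). The tail bounds force a flat interior (Lemma 3), and a minimum principle then determines the update rate (Lemma 4).

### A.1 Proof of Theorem 1

(a) Let $e,z$ be independent with law $\Gamma$. Then $w=z+e$ and $r=z-e$ are independent with law $\mathcal N(0,2\Sigma^{-1})$, and $w$ is independent of $(r,S)$. The errors before and after the update are
$$e=(w-r)/2,\qquad e'=(w-J_Sr)/2.$$
The characteristic function of $w$ has no zeros. Hence $e'$ has the law of $e$ exactly when $J_Sr$ has the law of $r$.

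Each $J_S$ is a $\Sigma$-isometric involution. Under (2), $(r,S)$ and $(J_Sr,S)$ therefore have the same law, so $(e,e')$ is exchangeable.

(b) For block-diagonal $\Sigma$, $J_S$ negates the blocks in $S$ and preserves all block gradient norms. After the reflection test, a nonempty $S$ is committed with probability $\min\{\kappa(S\mid r),\kappa(S\mid J_Sr)\}$, which satisfies (2). For $S=\varnothing$, (2) is automatic.

(c) Let $|S|=K$, and let $u$ be supported on $S$ with all $K$ blocks nonzero. For both routers, $S$ is the strict winner at $u$ and at $J_Su=-u$. Thus $S$ is committed for every $r$ near $u$.

From any anchor, $r$ has a positive density. The increment therefore has a component with almost everywhere positive density on the coordinate subspace of $S$. Composing over sets that cover all blocks shows that, for every $k\ge\lceil M/K\rceil$, the $k$-step law has a component with almost everywhere positive density on $\mathbb R^D$.

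The chain is thus irreducible and aperiodic. Such a chain converges in total variation to its invariant probability law from almost every starting point (Roberts & Rosenthal, 2004, Theorem 4). Invariance preserves the initial density bound, so second moments converge too. ∎

**Two correlated features.** In whitened coordinates, let two standardized features span lines at angles $0$ and $\omega\in(0,\pi/2)$. GradMag chooses the line nearer to $r$, and up to sign $J_S$ reflects across that line. Directions near $-\omega/2$ and near $3\omega/2$ both map to directions near $\omega/2$. The angular density doubles there, so the criterion in (a) fails.

### A.2 Proof of Theorem 2

Let $E_t$ be the event that coordinate 1 is selected at time $t$. It has probability $p$ and depends only on $z_t-z_{t-1}$. The stationary error is the noise value at the last selection. Hence, for $F\ge0$,
$$\mathbb EF(e_{0,1})=\sum_{j\ge0}\mathbb E\big[F(z_{0,1});\,E_0\cap E_1^c\cap\dots\cap E_j^c\big].$$
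Let $c_j$ be the probability of no selection in $j$ consecutive rounds, with $c_0=1$. Alternate rounds are independent, so $C_*=\sum_jc_j<\infty$.

Dropping $E_1^c$ bounds the series by $(1+C_*)\mathbb E[F(z_{0,1});E_0]$. For $F=1$, put $p_2=\Pr(E_0\cap E_1)$. The first two terms are $p$ and $p-p_2$, and term $j\ge2$ is at least $pc_{j-1}-p_2c_{j-2}$. Thus $1\ge(1+C_*)(p-p_2)$, and
$$\mathbb EF(e_{0,1})\le\frac{\mathbb E[F(z_{0,1})\mid E_0]}{1-p_2/p}.\tag{4}$$

Put $v_t=(z_{t,1}-z_{t-1,1})/\sqrt2$. Then $\Pr(|v_0|>x\mid E_0)\le e^{L-x^2/2}$. For $x_\epsilon=\sqrt{2(1-\epsilon)L}$, the number of standardized scores above $x_\epsilon$ is binomial, and its mean divided by $K$ tends to infinity. The event that this number is below $K$ has vanishing probability and, by permutation symmetry, is independent of $E_0$. Hence $\Pr(|v_0|\le x_\epsilon\mid E_0)\to0$. Together these bounds give $v_0^2/(2L)\to1$ in conditional mean.

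Also $z_{0,1}=(v_0+w_0)/\sqrt2$, where $w_0$ is standard normal and independent of $z_0-z_{-1}$. Therefore $\mathbb E[\,|z_{0,1}^2/L-1|\mid E_0]\to0$.

Finally, $v_0\pm v_1$ have variance at most $3$. For fixed $\epsilon<1/4$,
$$p_2\le o(p)+\Pr(|v_0|>x_\epsilon,\ |v_1|>x_\epsilon)\le o(p)+2p^{4(1-\epsilon)/3}=o(p).$$
Apply (4) to $F(x)=|x^2/L-1|$ and use sign symmetry. ∎

### A.3 The Threshold Chain and Its Entropy Balance

Coordinates evolve independently. Let $Y$ be one coordinate's error before an update, and let $Z,W$ be independent standard normals. The updated error $Y^+$ equals $Z$ if $|Z-Y|>h$, and equals $Y$ otherwise. The next pre-update error is $Y^++\sqrt\nu W$.

From any state, consider a proposal in $[-1,0]$, a drift increment at most $1$, and then a proposal in $[2h+2,2h+3]$. The last proposal is always accepted. This Doeblin condition gives a unique stationary law, which is symmetric. All moments are finite because $|Y^+-Z|\le h$.

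Assume $h\ge1$ and work in stationarity. Let $f,f^+$ be the densities of $Y,Y^+$, and put $q(y)=\bar\Phi(h-y)+\bar\Phi(h+y)$. Then $p=\mathbb Eq(Y)$ and
$$f^+(x)=(1-q(x))f(x)+\phi(x)\Pr(|Y-x|>h),\qquad f(x)=\mathbb Ef^+(x+\sqrt\nu W).\tag{5}$$
Both densities are bounded. The function $q$ increases with $|y|$. For $|y|\le h$ it satisfies $q(y)\le\min\{2/3,\,e^{-(h-|y|)^2/2}\}$.

Write $\rho=f/\phi$ and $\rho^+=f^+/\phi$. The update kernel $P$ is $\phi$-reversible, so $\rho^+=P\rho$. For a test function $\psi$ with Lipschitz derivative, stationarity gives
$$\mathbb E\psi(Y)-\mathbb E\psi(Y^+)=\tfrac12\int_0^\nu\mathbb E\psi''(Y^++\sqrt sW)\,ds.\tag{6}$$
If also $\psi\ge0$, then (5) gives
$$\mathbb E[q(Y)\psi(Y)]\le\mathbb E\psi(Z)+\tfrac12\int_0^\nu\mathbb E\psi''(Y^++\sqrt sW)\,ds.\tag{7}$$

**Lemma 1 (Entropy balance).** *We have $\int|f'|\le1$, $f\le1/2$, and $|f(x)-f(y)|\le|x-y|^{1/2}$. Moreover,*
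$$\int_0^h\!\int_{h-u}^\infty\big(\sqrt{\rho(u)}-\sqrt{\rho(v)}\big)^2\phi(u)\phi(v)\,dv\,du\le\nu.\tag{8}$$

*Proof.* Let $H$ denote relative entropy with respect to $\phi$, and let $\mathcal I=\int f'^2/f$. Under Gaussian convolution, the derivative of differential entropy in the added variance is half the Fisher information, and Fisher information is nonincreasing (Stam, 1959). The drift step thus raises differential entropy by at least $\nu\mathcal I/2$. It raises the second moment by $\nu$, so
$$H(f)-H(f^+)\le\tfrac\nu2(1-\mathcal I).$$
Invariance of $\phi$ and the identity $\rho^+=P\rho$ also give
$$\begin{aligned}H(f)-H(f^+)&=\iint\Big[\rho(x)\log\frac{\rho(x)}{\rho^+(y)}-\rho(x)+\rho^+(y)\Big]P(y,dx)\,\phi(y)\,dy\\&\ge\iint\big(\sqrt{\rho(x)}-\sqrt{\rho^+(y)}\big)^2P(y,dx)\,\phi(y)\,dy.\end{aligned}$$
Hence $\mathcal I\le1$, and the first three claims follow from Cauchy–Schwarz.

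The last integral is at most $\nu/2$. For $|y|\le h$, the measure $P(y,\cdot)$ has an atom at $y$ of mass $1-q(y)\ge q(y)/2$. The squared triangle inequality therefore gives
$$\int_{|x-y|>h}\big(\sqrt{\rho(x)}-\sqrt{\rho(y)}\big)^2\phi(x)\,dx\le4\int\big(\sqrt{\rho(x)}-\sqrt{\rho^+(y)}\big)^2P(y,dx).$$
Integrate against $\phi$ over $|y|\le h$ and keep the two regions where $x,y$ have opposite signs. Each equals the integral in (8). ∎

### A.4 Tail Profile

In Sections A.4–A.6, assume
$$\nu\to0,\qquad b=\sqrt{2\log(1/\nu)},\qquad h/b\to\gamma\in(0,2),\qquad a=(h-b)_+.$$
Constants $c,C>0$ may depend on $\gamma$.

Apply (7) to $\psi(x)=(|x|-h+1)_+^2$. On its support $q\ge\bar\Phi(1)$, and $x^2\le h^2\psi(x)$ for $|x|\ge h$. Hence
$$\Pr(|Y|>h)\le h^{-2}\,\mathbb E[Y^2;|Y|>h]\le C\big(\nu+e^{-(h-1)^2/2}\big).\tag{9}$$

Put $N=\lceil h^2\rceil$ and $\eta=h/(2N)$. For $|j|\le N$, let $I_j=[h/2+j\eta,\ h/2+(j+1)\eta]$. Write $f(I_j)$ and $\phi(I_j)$ for masses, and set $m_j=\sqrt{f(I_j)/\phi(I_j)}$.

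**Lemma 2 (Chaining).** *For $u\in I_j\cap[0,h]$,*
$$|m_j-m_0|\le Ch^3e^{(u^2+(h-u)^2-b^2)/4},\tag{10}$$
$$f(I_j)\le Ch^5\big[e^{(a^2-u^2)/2}+e^{((h-u)^2-b^2)/2}\big].\tag{11}$$
*Consequently,*
$$ch^{-2}m_0^2\,e^{-h^2/4}\le p\le Ch^7e^{a^2/2-h^2/4}.\tag{12}$$

*Proof.* Follow the indices $0,1,-1,2,-2,\dots$ until $j$. Consecutive indices $k,l$ satisfy $k+l\in\{0,1\}$, and one of them is nonpositive. So, in one order, $I_k\times I_l$ lies in the domain of (8). The reverse triangle inequality in $L^2$ gives
$$(m_k-m_l)^2\phi(I_k)\phi(I_l)\le\nu.$$
The two intervals lie within $O(\eta)$ of $h/2\pm s$ for some $s\le|u-h/2|$. Since $h\eta=O(1)$,
$$\phi(I_k)\phi(I_l)\ge c\eta^2e^{-(u^2+(h-u)^2)/2}.$$
Summing over at most $2N$ steps proves (10).

For the interval containing $a$, we have $m_j^2\le1/\phi(I_j)\le Che^{a^2/2}$. Since $h-a\le b$, (10) yields $m_0^2\le Ch^6e^{a^2/2}$. Substituting this back into (10) proves (11).

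For the upper bound in (12), multiply (11) by $q(u)\le e^{-(h-u)^2/2}$, sum over the intervals, and add (9). The terms containing $\nu$ are absorbed because $a^2+b^2\ge h^2/2$. For the lower bound, use $p\ge f(I_0)\bar\Phi(h/2)$. ∎

### A.5 Flat Interior

**Lemma 3 (Uniform law).** *Suppose $1<\gamma<2$, and put $\delta=h^{-1/2}$. Then $f(x)=(1+o(1))/(2a)$ uniformly on $\mathcal J=[-a+\delta,a-\delta]$, and $\mathbb EY^2\sim a^2/3$.*

*Proof.* Here $a$, $b$, and $b-a$ are all of order $h$. Call a quantity *negligible* if it is $O(e^{-c\sqrt h})$ for some $c>0$. By (9), (11), and (12), both $\Pr(|Y|>a+\delta)$ and $p$ are negligible. Since $f\le1/2$, it follows that $f(\mathcal J)\to1$.

The laws of $Y^+$ and $Y$ are within $p$ in total variation. Since $\int|f'|\le1$,
$$d_{\rm TV}(Y^++\sqrt sW,\ Y)\le p+\sqrt\nu\qquad(0\le s\le\nu),\tag{13}$$
which is negligible.

If a refit has its old or new value in $\mathcal J$, the other value exceeds $b+\delta$ in magnitude. Such a refit therefore has probability at most
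$$2\bar\Phi(b+\delta)+\mathbb E[q(Y);|Y|>b+\delta].\tag{14}$$
Choose a smooth $\psi$ with values in $[0,1]$ that vanishes for $|x|\le b+\delta/2$, equals one for $|x|\ge b+\delta$, and has $|\psi''|\le Ch$. Then $\mathbb E\psi(Z)\le\nu e^{-b\delta/2}$. The function $\psi''$ is supported where $|x|>b>a+\delta$. By (7) and (13), the bound (14) is $\nu$ times a negligible quantity.

Let $\bar f$ be the average of $f$ on $\mathcal J$. On $\mathcal J$, let $k$ be $\operatorname{sgn}(f-\bar f)$ minus its average, and let $k=0$ elsewhere. This function is even and has integral zero. Hence $\psi(x)=\int_{-\infty}^x(x-y)k(y)\,dy$ is supported on $\mathcal J$, with $\psi''=k$ and $|\psi|\le Ch^2$.

For this $\psi$, only the refits counted in (14) contribute to the left side of (6). Dividing (6) by $\nu$ and using (13), we find that
$$\int kf=\int_{\mathcal J}|f-\bar f|$$
is negligible. By the Hölder bound in Lemma 1, a pointwise deviation $\epsilon$ contributes at least $\epsilon^3/8$ to this integral. So $\sup_{\mathcal J}|f-\bar f|$ is negligible. Finally, $f(\mathcal J)\to1$ gives $\bar f\sim1/(2a)$, and the second moment follows using (9). ∎

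### A.6 Update Rate

**Lemma 4 (Minimum principle).** *If $1\le\gamma<2$, then $m_0^2\ge e^{a^2/2-o(h^2)}$.*

*Proof.* Put $u_0=a-1$ if $\gamma>1$, and $u_0=10$ if $\gamma=1$.

*Step 1: $f\ge e^{-o(h^2)}$ on $[-u_0,u_0]$.* For $\gamma>1$ this is Lemma 3.

Suppose $\gamma=1$. A proposal of magnitude above $h+12$ and sign opposite to $Y$ is always accepted. The next drift increment points outward with probability $1/2$. Hence $\Pr(|Y|>h+12)\ge\bar\Phi(h+12)/2$, and (5) gives
$$f^+\ge(1-q(12))f+\tfrac12\phi(12)\bar\Phi(h+12)\quad\text{on }[-12,12].$$
Alternate this inequality with the second identity in (5) for $n_1=\lfloor\min\{1/(2q(12)),1/\nu\}\rfloor$ steps. By Kolmogorov's inequality, the drift walk from $|x|\le10$ stays in $[-12,12]$ with probability at least $3/4$. Also $(1-q(12))^{n_1}\ge1/2$. Thus $f(x)\ge cn_1\bar\Phi(h+12)\ge e^{-o(h^2)}$.

In both cases, $\rho$ and $\rho^+\ge\rho/3$ are at least $e^{a^2/2-o(h^2)}$ on
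$$\mathcal A=\{u_0-5\le|x|\le u_0\}.$$

*Step 2: a supermartingale.* Let $Q(x,\cdot)=\mathcal N\big(x/(1+\nu),\,\nu/(1+\nu)\big)$, and let $\phi_{1+\nu}$ be the $\mathcal N(0,1+\nu)$ density. Completing the square in (5) gives $f=\phi_{1+\nu}\,Q\rho^+$. Therefore $\rho\ge Q\rho^+$ for $|x|\ge2$.

Run an auxiliary chain from $x\in I_0$, alternating $Q$-moves and $P$-moves. Stop it when its magnitude is at most $u_0$. Evaluate $\rho$ before each $Q$-move and $\rho^+$ before each $P$-move. These values form a nonnegative supermartingale. If the chain stops in $\mathcal A$ with probability at least $c$, optional stopping gives $\inf_{I_0}\rho\ge e^{a^2/2-o(h^2)}$, which proves the lemma.

*Step 3: leaving the middle region.* Put $v_0=h-u_0+2$ and
$$\mathcal B=\{u_0<|x|<v_0\}\supset I_0,\qquad\mathcal A'=\{v_0\le|x|\le v_0+1\}.$$
The chain leaves $\mathcal B$ almost surely, since each $P$-move exits with probability at least $\bar\Phi(v_0)$. Conditional on its position and on exiting at the next move, it lands in $\mathcal A\cup\mathcal A'$ with probability $1-o(1)$, uniformly:

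- A $Q$-move has vanishing variance and mean within $\nu h=o(1)$ of $\mathcal B$. By Gaussian tail ratios, its overshoot exceeds one with conditional probability $o(1)$.
- An accepted $P$-move has magnitude above $h-v_0=u_0-2$, so every inward exit lands in $\mathcal A$. An outward exit lands in $\mathcal A'$ with probability at least $\bar\Phi(v_0)-\bar\Phi(v_0+1)$, because all such proposals of opposite sign are accepted. It lands farther out with probability at most $2\bar\Phi(v_0+1)$, which is of smaller order.

*Step 4: from $\mathcal A'$ to $\mathcal A$.* Put $\lambda=\bar\Phi(u_0-1)-\bar\Phi(u_0)$ and $n_2=\lceil1/\lambda\rceil$. Since $u_0/b\to\gamma-1<1$, we have $n_2\nu h\to0$. With probability $1-o(1)$, a path of $n_2+1$ successive $Q$-moves from $\mathcal A'$ therefore keeps its magnitude in $[v_0-1,v_0+2]$.

From that range, every accepted proposal has magnitude above $u_0-4$. Every opposite-sign proposal of magnitude above $u_0-1$ is accepted. Each $P$-move thus jumps into $\mathcal A$ with probability at least $\lambda$, and jumps elsewhere with probability at most $2\bar\Phi(u_0)\le\lambda$. The first jump occurs within $n_2$ attempts and lands in $\mathcal A$ with probability at least $(1-e^{-1})/2-o(1)$. This gives the probability required in Step 2. ∎

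### A.7 Proof of Theorem 3

The hypotheses imply $\nu\to0$. Since $p\ge2\bar\Phi(h)$, they also imply that $h\to\infty$ and that $h/b$ is bounded away from zero. Pass to a subsequence with $h/b\to\gamma\in(0,\infty]$.

**Case $\gamma\ge2$.** Every refit has its old or new value beyond $h/2$ in magnitude. Apply (7) to a smooth even cutoff that rises from zero at $h/2-1$ to one at $h/2$. This gives
$$p\le4\bar\Phi(h/2-1)+C\nu\le\nu^{1-o(1)},$$
contradicting $\beta>1$.

**Case $\gamma<1$.** By (10), $m_j=m_0+o(1)$ uniformly. Normalization and (9) force $m_0\to1$. Since $\eta\to0$, it follows that $Y\Rightarrow\mathcal N(0,1)$ and, using (9), that $\mathbb EY^2\to1$. By (12), $L\sim h^2/4$, so $\beta=2/\gamma^2>2$.

**Case $1\le\gamma<2$.** Lemma 4 and (12) give $L=h^2/4-a^2/2+o(h^2)$. Dividing by $b^2/2$,
$$1/\beta=1-(2-\gamma)^2/2.$$
Thus $\gamma=1$ corresponds to $\beta=2$, and $\gamma\in(1,2)$ corresponds bijectively to $\beta\in(1,2)$. In the latter range,
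$$a/\sqrt L\to(\gamma-1)\sqrt{2\beta}=A_\beta,$$
and Lemma 3 gives (3) for $Y$.

In every case $\beta$ determines $\gamma$, so the conclusions hold along the whole sequence. They pass to the deployed error $Y^+$ because $Y$ has the law of $Y^++\sqrt\nu W$. Taking $h=\gamma b$ with $\gamma\in(0,2)$ realizes every $\beta>1$. ∎

### A.8 Proof of Corollary 1

Let $H_t$ be the relative entropy of $e_t$ with respect to $\Gamma=\mathcal N(0,I)$. Drift raises the second moment by $D\nu$ and does not lower differential entropy. It therefore adds at most $D\nu/2$ to $H_t$. A $\Gamma$-preserving update cannot increase relative entropy.

Refitting a fixed set $S$ leaves exactly the relative entropy of the marginal on $S^c$. Since $\Gamma$ is a product measure, convexity bounds this by the sum over $m\notin S$ of the chain-rule terms of the full relative entropy. Averaging over $S$ gives a contraction by $1-p$, which is the usual Han–Shearer argument. By convexity again,
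$$H_{t+1}\le(1-\alpha p)(H_t+D\nu/2),\qquad\text{so}\qquad\limsup_tH_t\le\frac{D\nu}{2\alpha p}.$$
An isotropic Gaussian maximizes entropy at a given second moment. Hence
$$2H_t/D\ge\mathcal R_t-1-\log\mathcal R_t\ge(\sqrt{\mathcal R_t}-1)^2.$$
Combining the last two displays proves the claim. ∎
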